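\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Communication-Efficient Projection-Free Distributed Convex Optimization with $\tilde{\cO}(d)$ Oracle Calls per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
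A network of $m$ agents minimizes an average of convex functions on $\R^d$, and each agent accesses its own compact convex constraint set through a linear oracle (LO). Distributed conditional gradient sliding uses $\cO(1/\epsilon)$ communication rounds, or $\cO(1/\sqrt\epsilon)$ under strong convexity, at the price of $\cO(1/\epsilon^2)$ LO calls. We keep these round counts while making, over the entire run, only $\cO(d\log\frac1\epsilon)$ calls per agent on average and $\cO(d\log\frac1\epsilon\log m)$ calls at every agent. These totals include subgradient calls and do not depend on the network topology or the shape of the sets. Smoothness is not needed. We assume that subgradients are available and bounded on a ball around the sets, and that the consensus constraint has a bounded multiplier, which is automatic when the sets coincide. The outputs are locally feasible and in approximate consensus. The main tool is a local procedure that answers an arbitrary sequence of proximal subproblems, in an amortized sense, from a single cutting-plane budget. The algorithm is deterministic. Its arithmetic cost is polynomial but large.
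\end{abstract}

\section{Introduction}
A decentralized method spends two resources: rounds of communication between neighbors, and calls to the oracles that describe each agent's data. When projection onto the feasible set is impractical, the natural oracle is the one used by the Frank-Wolfe (FW) algorithm, which optimizes a linear function over the set \cite{jaggi}. We study how many such calls an agent must make if the network is to communicate as little as it would with exact local solvers.

Li, Qu and Xu \cite{dcgs} raised this trade-off between communication and LO calls. Their Distributed Conditional Gradient Sliding (DCGS) algorithm runs the primal-dual method of \cite{cp,llz} and solves each local proximal subproblem by FW. For smooth objectives it takes $\cO(1/\epsilon)$ rounds, or $\cO(1/\sqrt\epsilon)$ with strong convexity, and $\cO(1/\epsilon^2)$ LO calls in both cases. For polytopes they reduce the LO count to the number of rounds times a geometric condition number and logarithmic factors. They also stress that the inner solver is a replaceable module. We give a module whose total oracle cost is about that of solving \emph{one} subproblem, on any convex set.

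\textbf{Related Work.}
For smooth objectives on a common set, decentralized FW \cite{wai} uses $\cO(1/\epsilon)$ rounds and LO calls. Conditional gradient sliding \cite{cgs}, run over a spanning tree, lowers the rounds to $\cO(1/\sqrt\epsilon)$. The primal-dual method of \cite{nlz} saves gradient evaluations and retains $\cO(1/\epsilon^2)$ LO calls. For nonsmooth objectives, the methods of \cite{llz,scaman18} take $\cO(1/\epsilon)$ rounds and $\cO(1/\epsilon^2)$ local projected subgradient steps.

Cutting-plane methods depend logarithmically on $1/\epsilon$. For one Lipschitz function and one LO, Halbey, Welzel and Pokutta \cite{hwp} obtain $\cO(d^2\log\frac1\epsilon)$ calls with subgradients on an enclosing ball, and a similar bound with feasible queries only. Applying such a method to every subproblem multiplies its cost by the number of iterations. Hazan, Hu, Li and Li \cite{hhll} reuse cuts in online learning, with oracle counts that still grow with the horizon. Closest to our work, Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong} maintain inner and outer approximations of $m$ sets and minimize a sum of $m$ functions with $\tilde{\cO}(md)$ subgradient calls.\footnote{The notation $\tilde{\cO}$ suppresses logarithmic factors.} Their method is centralized and recomputes a global center after every call. We borrow the idea of keeping both approximations, but our agents process their oracle answers without communicating.

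\textbf{Contributions.}
Under Assumptions \ref{a:lip} and \ref{a:mult} below, we prove the following.
\begin{itemize}
\item A local procedure, CP, can replace the exact solution of any adaptively chosen sequence of proximal subproblems with a fixed set and a fixed objective. It preserves the summed optimality inequality and the feasibility of the weighted average, up to a prescribed error. Its total number of oracle calls is $d$ times two logarithms (Theorem \ref{t:cp}).
\item Inside the primal-dual method, CP gives Distributed Cutting-Plane Sliding (DCPS). DCPS takes $\cO(1/\epsilon)$ rounds, or $\cO(1/\sqrt\epsilon)$ for strongly convex objectives. It makes $\cO(d\log\frac1\epsilon)$ oracle calls per agent on average, and $\cO(d\log\frac1\epsilon\log m)$ at every agent (Corollaries \ref{c:convex} and \ref{c:sc}). The objectives may be nonsmooth and the sets may differ between agents.
\item As a by-product, for a smooth objective on a common set, CP combines with acceleration over a spanning tree at the same total LO cost of $\cO(d\log\frac1\epsilon)$ (Corollary \ref{c:smooth}).
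\end{itemize}

\section{Problem formulation}\label{s:problem}
There are $m\ge2$ agents on a connected undirected graph. In one round, each agent sends one vector in $\R^d$ to its neighbors. The problem is
\begin{equation}
f^*=\min_{x\in X_1\cap\dots\cap X_m} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
and $x^*$ denotes a minimizer. Agent $i$ has an LO, which maximizes a given linear function over $X_i$, and a first-order oracle, which returns the value and a subgradient of $f_i$. An \emph{oracle call} is a call to either one. Norms are Euclidean and $\Ball$ is the closed unit ball.

Bold letters denote tuples $\x=(x_1,\dots,x_m)$, with the averaged inner product $\inner{\x}{\y}=\frac1m\sum_i\inner{x_i}{y_i}$ and its norm. Put
\[
F(\x)=\frac1m\sum_i f_i(x_i),\qquad x_{\rm av}=\frac1m\sum_i x_i,\qquad
\dis(\x)=\Big(\frac1m\sum_i\norm{x_i-x_{\rm av}}^2\Big)^{1/2}.
\]
The agents know constants $D,G>0$ and $\mu\ge0$ with the following properties.

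\begin{assumption}\label{a:lip}
The sets $X_i\subseteq D\Ball$ are compact and convex and have a common point. Each $f_i:\R^d\to\R$ is $\mu$-strongly convex, and its subgradients on $3D\Ball$ have norm at most $G$. The first-order oracle may be queried anywhere in $3D\Ball$.
\end{assumption}

\begin{assumption}\label{a:mult}
$F(\x)\ge f^*-G\dis(\x)$ for all $\x\in X_1\times\dots\times X_m$.
\end{assumption}

Assumption \ref{a:mult} holds if the consensus constraint has a Lagrange multiplier of norm at most $G$. When the sets coincide, as in \cite{dcgs}, it follows from Assumption \ref{a:lip} because $x_{\rm av}$ is feasible. If the sets share a ball $z+\rho\Ball$, it holds after $G$ is multiplied by $1+2\sqrt m D/\rho$. Indeed, with $s=\max_i\norm{x_i-x_{\rm av}}\le\sqrt m\dis(\x)$, the point $(\rho x_{\rm av}+sz)/(\rho+s)$ lies in every $X_i$ and within $2Ds/\rho$ of $x_{\rm av}$.

For $0<\epsilon\le GD$, we call $\x$ an \emph{$\epsilon$-solution} if
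\begin{equation}\label{e:solution}
x_i\in X_i\ \text{ for all } i,\qquad F(\x)-f^*+2G\dis(\x)\le\epsilon .
\end{equation}
By Assumption \ref{a:mult}, this implies $|F(\x)-f^*|\le\epsilon$ and $\dis(\x)\le\epsilon/G$. When the sets coincide, $x_{\rm av}$ is also feasible and satisfies $f(x_{\rm av})-f^*\le\epsilon$.

Let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of the graph Laplacian. Chebyshev acceleration \cite{scaman17} gives a polynomial $W$ in the Laplacian, of degree at most $\lceil\sqrt\chi\rceil$, that annihilates constant vectors and has all other eigenvalues in $[\frac12,1]$. Writing $(W\x)_i=\sum_jW_{ij}x_j$, a multiplication by $W$ costs at most $\lceil\sqrt\chi\rceil$ rounds, and
\begin{equation}\label{e:W}
\tfrac12\dis(\x)\le\norm{W\x}\le\norm{\x}.
\end{equation}

We describe the algorithm after rescaling so that $D=G=1$. This replaces $\epsilon$ by $\epsilon/(GD)$ and $\mu$ by $\mu D/G$. After one oracle call we may also assume $f_i(0)=0$. Strong convexity between two antipodal points of $3\Ball$ gives $\mu\le\frac13$. Define the convex functions
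\[
h_i(x)=f_i(x)-\tfrac\mu2\norm x^2 .
\]
Their subgradients on $3\Ball$ also have norm at most $1$. To see this, let $0\ne g\in\partial h_i(x)$, $e=g/\norm g$ and $x'=x+\max\{0,-\inner xe\}e$. Then $\norm{x'}\le\norm x$ and $\inner{x'}e\ge0$. By monotonicity some $g'\in\partial h_i(x')$ has $\inner{g'}e\ge\norm g$, so $\norm g\le\inner{g'+\mu x'}e\le1$.

\section{Algorithm}
Algorithm \ref{alg:dcps} is the primal-dual iteration used in \cite{cp,llz,dcgs}, with a new local step. Exact local computation would take $x_i^k$ to minimize $\theta_kh_i+q_i^k$ over $X_i$. We call CP instead. Each agent has its own copy of CP, whose state persists for the whole run. The state includes the set $V_i$ of the agent's LO answers, initialized by one arbitrary LO call.

\begin{algorithm}[ht]
\caption{Distributed Cutting-Plane Sliding (DCPS)}\label{alg:dcps}
\begin{algorithmic}[1]
\STATE Input: $\delta\in(0,1]$, $r>0$, and positive weights $\theta_1,\dots,\theta_N$ with sum $1$.
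\STATE Set $\x^{-1}=\x^0=\y^0=\mathbf 0$, $\theta_0=0$, and $\eta_k=r\theta_k^2$.
\FOR{$k=1,\dots,N$}
\STATE $\y^k=\y^{k-1}+rW\big(\theta_k\x^{k-1}+\theta_{k-1}(\x^{k-1}-\x^{k-2})\big)$
\STATE Agent $i$ forms $q_i^k(x)=\theta_k\inner{(W\y^k)_i}{x}+\frac{\mu\theta_k}2\norm x^2+\frac{\eta_k}2\norm{x-x_i^{k-1}}^2$.
\STATE Agent $i$ computes $x_i^k=\mathrm{CP}(\theta_k,q_i^k)$ with its own $X_i$ and $h_i$.
\ENDFOR
\STATE Agent $i$ outputs any $\hat x_i\in\conv V_i$ within $6\delta$ of $\bar x_i=\sum_k\theta_kx_i^k$.
\end{algorithmic}
\end{algorithm}

To describe CP, we drop the index $i$ and put
\[
n=d+1,\qquad P=n\log(12/\delta),\qquad M=64P .
\]
CP consists of three identical \emph{learners}. A learner stores a polytope $K$, a vector $S$ and a number $c$, initially $[-3,3]^n$, $0$ and $\delta/P$. A pair $(u,U)$, with $\norm u\le3$ and $U$ symmetric positive definite, is \emph{admissible} if the ellipsoid $u+U\Ball$ lies in $K$. Its value is
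\[
\Phi(u,U)=\inner Su+\frac\delta9\norm u^2+c\log\frac{3^n}{\det U},
\]
and $\Phi^*$ is the infimum over admissible pairs. A learner supports three operations.
\begin{itemize}
\item Play$(\kappa)$ returns the center $u$ of an admissible pair of value at most $\Phi^*+\kappa$.
\item Cut$(a)$, for $a\neq0$, intersects $K$ with $\{z:\inner a{z-u}\le0\}$, where $u$ is the latest play. It then multiplies $c$ by $1+\frac1{20P}$.
\item Loss$(\ell)$ adds $\ell$ to $S$.
\end{itemize}
This combines the method of inscribed ellipsoids \cite{tke} with follow-the-regularized-leader over a barrier \cite{ahr}. We identify $z\in\R^n$ with the affine function $z(x)=\inner z{(x,1)}$. Learner $\cZ$ proposes a point $x$ and an estimate $t$ of $h(x)$. Learner $\cA$ proposes an inequality $\alpha\le0$ for $X$, and learner $\cB$ proposes an affine minorant $\beta$ of $h$.

\begin{algorithm}[ht]
\caption{Procedure $\mathrm{CP}(\theta,q)$, for a quadratic $q$ with Hessian $\sigma I$, $\sigma\ge0$}\label{alg:cp}
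\begin{algorithmic}[1]
\STATE $H=\norm{\nabla q(0)}+3\sigma+4\theta$, \quad $J=\lceil5H^2/(\theta\delta^2)\rceil$, \quad $\kappa=\theta\delta/(60PJ)$, \quad $j=0$
\WHILE{$j<J$}
\STATE Obtain $(x,t)$, $\alpha$, $\beta$ from $\cZ$, $\cA$, $\cB$ by Play$(\kappa)$.
\IF{$\alpha(x)>2\delta$}
\STATE Call the LO for a maximizer $v$ of $\alpha$ over $X$, and add $v$ to $V$.
\STATE If $\alpha(v)>\delta$, apply Cut$((v,1))$ to $\cA$. Otherwise apply Cut$((\nabla\alpha,0))$ to $\cZ$.
\ELSIF{$\beta(x)>t+2\delta$}
\STATE Call the first-order oracle for $h(x)$ and $g\in\partial h(x)$.
\STATE If $h(x)\le t+\delta$, apply Cut$((x,1))$ to $\cB$. Otherwise apply Cut$((g,-1))$ to $\cZ$.
\ELSE
\STATE \emph{Accept} the three plays and increase $j$ by one.
\STATE Apply Loss$\big(\frac1J(\nabla q(x),\theta)\big)$ to $\cZ$, and Loss$\big(-\frac\theta J(x,1)\big)$ to both $\cA$ and $\cB$.
\ENDIF
\ENDWHILE
\RETURN the average of the $J$ points $x$ accepted in this call
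\end{algorithmic}
\end{algorithm}

\textbf{Communication Mechanism.}
An iteration of DCPS multiplies by $W$ twice and communicates nothing else. Cuts and oracle answers stay with the agent that obtained them. There is no coordinator.

\textbf{Trade-off between Communication and LO.}
An oracle is called only when two learners contradict each other, and the answer cuts off the play of one of them. The iterates $x_i^k$ need not be feasible or close to the exact proximal points. Only their weighted average is controlled, as in learning with long-term constraints \cite{mjy}. Learners $\cA$ and $\cB$ enforce this through the reduction from approachability to regret \cite{abh}. Each cut lowers the regret bound of its learner, and the growth of $c$ makes this gain exponential in the number of cuts. The total regret of the network cannot be very negative, so no agent can make many calls.

\textbf{Modularity.}
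As in gradient sliding \cite{lanslide}, averaging the inner points turns a regret bound into the optimality inequality of a proximal step. CP therefore applies to outer methods whose analysis sums these inequalities against a fixed point and whose output is the weighted average of the proximal iterates, provided they tolerate infeasible iterates.

\section{Theoretical Results}
Theorems \ref{t:cp} and \ref{t:conv} use the rescaled units. The corollaries use the original ones.

\subsection{Amortized Proximal Steps}
\begin{theorem}[Guarantee of CP]\label{t:cp}
Let $\delta\in(0,1]$, and let $X\subseteq\Ball$ be nonempty, compact and convex. Let $h:\R^d\to\R$ be convex, with $h(0)=0$ and subgradients of norm at most $1$ on $3\Ball$. Let $x^k=\mathrm{CP}(\theta_k,q^k)$ for $k=1,\dots,N$, where the $\theta_k>0$ sum to $1$. The quadratics $q^k$ have Hessians $\sigma_kI\succeq0$ and may depend arbitrarily on earlier outputs.

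Then every call terminates, $\norm{x^k}\le3$, and $\bar x=\sum_k\theta_kx^k$ is within $5\delta$ of $\conv V$. Let $Q$ be the total number of oracle calls inside CP, and let $\hat x\in\conv V$ be within $6\delta$ of $\bar x$. For every $x\in X$,
\begin{equation}\label{e:cp}
h(\hat x)-h(x)+\sum_{k=1}^N\Big[q^k(x^k)-q^k(x)+\frac{\sigma_k}2\norm{x^k-x}^2\Big]\le\delta\big(22-e^{Q/M}\big).
\end{equation}
Moreover $Q\le M\log\big(4+6\sum_kH_k/\delta\big)$, where $H_k$ is the value of $H$ in call $k$.
\end{theorem}

Exact minimizers of $\theta_kh+q^k$ over $X$ satisfy \eqref{e:cp} with $\hat x=\bar x$ and right-hand side zero. The last bound holds for every input sequence. In our applications, the term $e^{Q/M}$ gives a sharper one.

\subsection{General Feasible Sets}
\begin{theorem}[Convergence of DCPS]\label{t:conv}
Let Assumption \ref{a:lip} hold with $D=G=1$, and suppose $\eta_{k+1}\le\eta_k+\mu\theta_k$ for $1\le k<N$. If agent $i$ makes $Q_i$ oracle calls inside CP, then
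\begin{equation}\label{e:conv}
F(\hat\x)-f^*+2\dis(\hat\x)+\frac\delta m\sum_{i=1}^me^{Q_i/M}\le\frac{\eta_1}2+\frac8r+36\delta .
\end{equation}
\end{theorem}

This one inequality controls the objective, the disagreement and the work of each agent.

\begin{corollary}[Complexity for Convex Objectives]\label{c:convex}
Under Assumptions \ref{a:lip} and \ref{a:mult}, DCPS with the parameters of Appendix \ref{app:complexity} finds an $\epsilon$-solution in at most
\[
2\lceil\sqrt\chi\rceil\,\lceil8GD/\epsilon\rceil
\]
rounds. With $M=64(d+1)\log(864GD/\epsilon)$, the number of oracle calls is at most $2+M\log72$ per agent on average, and at most $2+M\log(72m)$ at every agent.
\end{corollary}

\begin{corollary}[Complexity for Strongly Convex Objectives]\label{c:sc}
If in addition $\mu>0$, DCPS with the second parameter choice of Appendix \ref{app:complexity} finds an $\epsilon$-solution in at most
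\[
2\lceil\sqrt\chi\rceil\,\lceil12G/\sqrt{\mu\epsilon}\rceil
\]
rounds, with the same bounds on oracle calls.
\end{corollary}

\textbf{Detailed Comparison.}
The table shows the dependence on $\epsilon$ and $d$ for primal-dual methods. Here $N=1/\epsilon$ for convex objectives and $N=1/\sqrt\epsilon$ for strongly convex ones. The constant $C_X$ is the squared ratio of diameter to pyramidal width.

\begin{center}
\begin{tabular}{llll}
\toprule
Local solver & Requires & Rounds & LO calls per agent\\
\midrule
FW \cite{dcgs} & smooth $f_i$ & $\cO(N)$ & $\cO(1/\epsilon^2)$\\
Pairwise FW, as stated in \cite{dcgs} & smooth $f_i$, polytope & $\cO(N)$ & $\tilde\cO(C_XN)$\\
\cite{hwp}, once per subproblem & Lipschitz $f_i$ & $\cO(N)$ & $\tilde\cO(d^2N)$\\
CP (this paper) & Lipschitz $f_i$ & $\cO(N)$ & $\tilde\cO(d)$\\
\bottomrule
\end{tabular}
\end{center}

Our round bounds contain $G$, unlike those of \cite{dcgs}, because \eqref{e:solution} also bounds the disagreement. They match the lower bounds known for span-restricted algorithms on nonsmooth problems in high dimension. These are $\Omega(\sqrt\chi\,GD/\epsilon)$ in the convex case \cite{scaman18}, and $\Omega(G/\sqrt{\mu\epsilon})$, without the network factor, in the strongly convex case \cite{as}.

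For convex objectives and $d\le(GD/\epsilon)^2$, the oracle count is optimal up to logarithms among methods in which each agent outputs a convex combination of its own LO answers. This follows from the usual sparsity argument \cite{jaggi,lanlo}. Let each $X_i$ be the standard simplex, with an LO that returns vertices, and let $f_i$ be the distance to its barycenter. In an $\epsilon$-solution, at least half of the agents have $f_i(x_i)\le2\epsilon$. A mixture of $s$ vertices has $f_i^2\ge1/s-1/d$, so each of these agents needs $s\ge\frac12\min\{d,1/(4\epsilon^2)\}$ calls.

Other methods are preferable at the two extremes. If $d\gg1/\epsilon^2$, the LO bound of DCGS is smaller than ours. If $d\log\frac1\epsilon\ll N$, a cutting-plane method run over a spanning tree needs fewer iterations.

\subsection{Smooth Objectives on a Common Set}
When the sets coincide and $f$ is smooth, a faster outer method is available, and CP serves it without change.

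\begin{corollary}[Smooth objective, common set]\label{c:smooth}
Let Assumption \ref{a:lip} hold with all $X_i=X$, and let $f$ be $L$-smooth with $L$ known. Given a spanning tree of depth $T$, the agents can find a common $\hat x\in X$ with $f(\hat x)-f^*\le\epsilon$ using $\cO(TN)$ rounds, $N$ first-order calls per agent, and $\cO(d\log(2GD/\epsilon))$ LO calls in total, where
\[
N=\cO\Big(1+\min\Big\{\sqrt{LD^2/\epsilon},\ \sqrt{L/\mu}\,\log(2+LD^2/\epsilon)\Big\}\Big).
\]
\end{corollary}

\textbf{Improvements.}
These are the iteration counts of Nesterov's method with exact projections \cite{nesterov}. Conditional gradient sliding attains them with $\cO(LD^2/\epsilon)$ LO calls. Our LO count is smaller once $LD^2/\epsilon$ exceeds $d$ by a logarithmic factor. It requires neither a polytope nor an interior minimizer.

\section{Conclusions}
The communication rates of the primal-dual method can be kept while each agent makes only $\tilde\cO(d)$ oracle calls in the whole run. Our results concern oracle and communication complexity, and we report no experiments. CP solves many determinant maximization problems between oracle calls, so it is not practical as it stands, although its cost is polynomial (Appendix \ref{app:arith}). It also queries subgradients outside the feasible sets. Finding a cheaper learner, restricting to feasible queries, and deciding whether the factor $\log m$ is necessary remain open.

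\appendix
\begin{center}\textbf{\Large Supplemental Material}\end{center}

\textbf{Outline.} Appendix \ref{app:main} analyzes a single learner and then proves the two theorems. Appendix \ref{app:complexity} derives the complexity of DCPS. Appendix \ref{app:smooth} treats the smooth case.

\section{Proofs of the Main Theorems}\label{app:main}
\subsection{Regret of a learner}
The first lemma is a form of the volume estimate behind the method of inscribed ellipsoids \cite{tke}. We include a proof because we need to know the center of the new ellipsoid.

\begin{lemma}\label{l:ell}
Let $E,E'$ be full-dimensional ellipsoids in a polytope $K$, with centers $u,u'$. Suppose $u$ is not in the interior of $E'$. Then $K$ contains an ellipsoid $E''$ with center $(u+u')/2$ and $\vol(E'')^2\ge\frac98\vol(E)\vol(E')$.
\end{lemma}
\begin{proof}
The claim is affinely invariant, so take $E=u+\Ball$ and $E'=u'+U\Ball$ with $U$ diagonal and positive definite. Let $\nu$ be the least diagonal entry of $U$, and let $e=u'-u$. For an inequality $\inner az\le b$ defining $K$, the slacks $s,s'$ at $u,u'$ satisfy $s\ge\norm a$ and $s'\ge\norm{Ua}$. Hence
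\[
\frac{s+s'}2\ge\Big\lVert\frac{I+U}2a\Big\rVert,\qquad
\Big(\frac{s+s'}2\Big)^2=ss'+\frac{\inner ae^2}4\ge a^\top\Big(U+\frac{ee^\top}4\Big)a .
\]
So $K$ contains the two ellipsoids centered at $(u+u')/2$ with shape matrices $(I+U)/2$ and $(U+ee^\top/4)^{1/2}$. Their squared volumes, divided by $\vol(E)\vol(E')$, are
\[
\prod_j\frac{(1+U_{jj})^2}{4U_{jj}}\ge\frac{(1+\nu)^2}{4\nu}
\qquad\text{and}\qquad
1+\frac{e^\top U^{-1}e}4\ge1+\frac\nu4 .
\]
The last inequality uses $e^\top U^{-2}e\ge1$, which is the hypothesis on $u$. The first ratio is at least $9/8$ if $\nu\le\frac12$, and the second is at least $9/8$ if $\nu\ge\frac12$.
\end{proof}

Call $w$ \emph{safe} for a learner if $\norm w\le3$ and $w+\frac\delta4\Ball\subseteq K$.

\begin{lemma}\label{l:regret}
Consider a finite run of a learner in which every Cut and Loss follows a play $u$ from the current state, made with tolerance $\kappa\le\delta/(60P)$. Suppose that, summed over the Loss operations, $\sum\norm\ell^2\le\delta^2/5$ and $\sum\kappa\le\delta/10$. Let $Q_0$ be the number of cuts and $\gamma=(1+\frac1{20P})^{Q_0}$. Then every $w$ that is safe at the end satisfies
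\[
\sum\inner\ell{u-w}\le\delta(4-\gamma).
\]
\end{lemma}
\begin{proof}
We track $\Phi^*$. In an admissible pair, every column of $U$ has norm at most $3$, so $\det U\le3^n$ by Hadamard's inequality. Thus increasing $c$ never decreases $\Phi^*$. Initially $\Phi^*=0$, attained at $(0,3I)$. Below, $(u,U)$ is the pair behind the current play, and $\Phi,\Phi^*$ refer to the state before the operation.

\emph{A loss.} Let $(u',U')$ be admissible. The midpoint of the two pairs is admissible, and $-\log\det$ is convex, so
\[
\Phi(u,U)+\Phi(u',U')\ge2\Phi^*+\tfrac\delta{18}\norm{u'-u}^2 .
\]
Using $\Phi(u,U)\le\Phi^*+\kappa$ and Young's inequality,
\[
\Phi(u',U')+\inner\ell{u'}\ge\Phi^*+\inner\ell u-\kappa-\frac{9\norm\ell^2}{2\delta}.
\]
All losses together therefore change $\Phi^*$ by at least $\sum\inner\ell u-\delta$.

\emph{A cut.} Let $(u',U')$ be admissible after the cut. The point $u$ lies on the cutting hyperplane, so Lemma \ref{l:ell} applies in the old polytope. The ellipsoid it provides is admissible there. By convexity of the first two terms of $\Phi$,
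\[
2\Phi^*\le\Phi(u,U)+\Phi(u',U')-c\log\tfrac98 .
\]
Since $\kappa\le c/60$ and $\log\frac98-\frac1{60}>\frac1{10}$, the cut raises $\Phi^*$ by at least $c/10$. All cuts together raise it by at least
\[
\frac\delta{10P}\sum_{j=0}^{Q_0-1}\Big(1+\frac1{20P}\Big)^j=2\delta(\gamma-1).
\]

At the end $c=\delta\gamma/P$, and $(w,\frac\delta4I)$ is admissible with value at most $\sum\inner\ell w+\delta+\delta\gamma$. Hence
\[
\sum\inner\ell u-\delta+2\delta(\gamma-1)\le\sum\inner\ell w+\delta+\delta\gamma,
\]
which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:cp}}
\emph{Step 1: safe points.} We claim that at any time the following points are safe:
\begin{enumerate}
\item[(a)] for $\cZ$, every $(z,h(z))$ with $z\in X$;
\item[(b)] for $\cA$, every $\alpha^*$ with $\norm{\alpha^*}\le\sqrt2$ and $\alpha^*\le0$ on the current set $V$;
\item[(c)] for $\cB$, every tangent $\beta^*=h(z)+\inner{g_z}{\cdot-z}$ with $z\in X$ and $g_z\in\partial h(z)$.
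\end{enumerate}
These points have norm at most $\sqrt5$, so they are safe initially. We check the four kinds of cut. A prime denotes any point within $\delta/4$ of the point in question, and $(x,t),\alpha,\beta$ are the plays at the time of the cut.
\begin{itemize}
\item A cut of $\cA$ keeps $\alpha'$, since $\alpha'(v)\le\sqrt2\,\delta/4<\delta<\alpha(v)$.
\item A cut of $\cB$ keeps $\beta'$, since $\beta'(x)\le h(x)+\sqrt{10}\,\delta/4\le t+2\delta<\beta(x)$.
\item A cut of $\cZ$ after an LO call keeps $(z',t')$, since $\alpha(z')\le\alpha(v)+3\delta/4<2\delta<\alpha(x)$. Its normal is nonzero because $\alpha(v)\ne\alpha(x)$.
\item A cut of $\cZ$ after a first-order call keeps $(z',t')$. Indeed, $\inner g{z-x}-(h(z)-t)\le t-h(x)<-\delta$, and the perturbation adds at most $\sqrt2\,\delta/4$.
\end{itemize}
Each of the families (a)--(c) is nonempty, so admissible pairs always exist.

\emph{Step 2: termination.} In call $k$, each learner receives at most $J$ losses, each of norm at most $H_k/J$. Their squared norms sum to at most $H_k^2/J\le\theta_k\delta^2/5$, and their tolerances sum to at most $\theta_k\delta/60$. So Lemma \ref{l:regret} applies to every finite initial part of the run. As $\norm{u-w}\le6$, it gives $\gamma\le4+6\sum_kH_k/\delta$, where the sum is over the calls started so far.

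Each oracle call causes exactly one cut, and $\log(1+\frac1{20P})\ge\frac1{21P}$. Some learner receives at least a third of the cuts. Writing $\gamma_\cZ,\gamma_\cA,\gamma_\cB$ for the three values of $\gamma$, we get
\begin{equation}\label{e:gamma}
e^{Q/M}\le\max\{\gamma_\cZ,\gamma_\cA,\gamma_\cB\}.
\end{equation}
This proves termination and the last assertion of the theorem. Plays have norm at most $3$, so $\norm{x^k}\le3$.

\emph{Step 3: feasibility of the average.} Index all accepted plays by $s$. Give a play accepted in call $k$ the weight $\omega_s=\theta_k/J$. Then $\sum_s\omega_s=1$ and $\sum_s\omega_sx_s=\bar x$. Put $\bar t=\sum_s\omega_st_s$. Acceptance means
\[
\alpha_s(x_s)\le2\delta,\qquad\beta_s(x_s)\le t_s+2\delta .
\]
Let $p$ be the point of $\conv V$ nearest to $\bar x$. Take $\alpha^*=\inner{\bar x-p}{\cdot-p}/\norm{\bar x-p}$, or $\alpha^*=0$ if $p=\bar x$. It belongs to family (b), so Lemma \ref{l:regret} for $\cA$ gives
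\[
\norm{\bar x-p}=\alpha^*(\bar x)\le\sum_s\omega_s\alpha_s(x_s)+\delta(4-\gamma_\cA)\le\delta(6-\gamma_\cA).
\]
Since $\gamma_\cA\ge1$, we obtain $\norm{\bar x-p}\le5\delta$. We also obtain $\gamma_\cA\le6$.

Next let $\beta^*$ be a tangent of $h$ at $\hat x\in X$. Lemma \ref{l:regret} for $\cB$ gives $\beta^*(\bar x)\le\bar t+\delta(6-\gamma_\cB)$. Therefore
\begin{equation}\label{e:value}
h(\hat x)=\beta^*(\hat x)\le\beta^*(\bar x)+6\delta\le\bar t+\delta(12-\gamma_\cB).
\end{equation}

\emph{Step 4: the optimality inequality.} Fix $x\in X$. For a point $x_s$ accepted in call $k$,
\[
\inner{\nabla q^k(x_s)}{x_s-x}=q^k(x_s)-q^k(x)+\frac{\sigma_k}2\norm{x_s-x}^2 .
\]
The right-hand side is convex in $x_s$. Apply Lemma \ref{l:regret} to $\cZ$ with $w=(x,h(x))$, and apply Jensen's inequality within each call. This gives
\[
\bar t-h(x)+\sum_k\Big[q^k(x^k)-q^k(x)+\frac{\sigma_k}2\norm{x^k-x}^2\Big]\le\delta(4-\gamma_\cZ).
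\]
Add \eqref{e:value} and the inequality $0\le\delta(6-\gamma_\cA)$. The left-hand side of \eqref{e:cp} is then at most $\delta(22-\gamma_\cZ-\gamma_\cA-\gamma_\cB)$, and \eqref{e:gamma} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:conv}}
Write $\Delta_k=\x^k-\x^{k-1}$, $\x^*=(x^*,\dots,x^*)$ and $\mathcal E=\frac1m\sum_ie^{Q_i/M}$. Apply \eqref{e:cp} at $x^*$ for each agent, with $\sigma_k=\eta_k+\mu\theta_k$, and average over the agents. Since $W$ is symmetric and $W\x^*=\mathbf0$,
\begin{multline*}
\frac1m\sum_i\big(h_i(\hat x_i)-h_i(x^*)\big)+\frac\mu2\sum_k\theta_k\big(\norm{\x^k}^2-\norm{\x^*}^2\big)+\sum_k\theta_k\inner{\y^k}{W\x^k}\\
+\sum_k\Big[\frac{\eta_k}2\norm{\Delta_k}^2-\frac{\eta_k}2\norm{\x^{k-1}-\x^*}^2+\frac{\sigma_k}2\norm{\x^k-\x^*}^2\Big]\le\delta(22-\mathcal E).
\end{multline*}
Because $\sigma_k\ge\eta_{k+1}$, the last two terms in the bracket sum to at least $-\frac{\eta_1}2\norm{\x^*}^2\ge-\frac{\eta_1}2$. By convexity, $\norm{\hat\x}\le1$ and $\mu\le\frac13$,
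\[
\frac\mu2\sum_k\theta_k\norm{\x^k}^2\ge\frac\mu2\norm{\hat\x}^2+\mu\inner{\hat\x}{\bar\x-\hat\x}\ge\frac\mu2\norm{\hat\x}^2-2\delta .
\]
Hence
\begin{equation}\label{e:primal}
F(\hat\x)-f^*+\sum_k\theta_k\inner{\y^k}{W\x^k}+\sum_k\frac{\eta_k}2\norm{\Delta_k}^2\le\frac{\eta_1}2+\delta(24-\mathcal E).
\end{equation}

The dual estimate is the standard one \cite{cp,llz}. The update of $\y^k$ can be written as
\[
\theta_kW\x^k=\tfrac1r(\y^k-\y^{k-1})+W(\theta_k\Delta_k-\theta_{k-1}\Delta_{k-1}).
\]
Fix any $\y$ and set $\y^{N+1}=\y$. Take the inner product with $\y-\y^k$ and sum over $k$. For the first term, use
\[
2\inner{\y^k-\y^{k-1}}{\y-\y^k}=\norm{\y-\y^{k-1}}^2-\norm{\y-\y^k}^2-\norm{\y^k-\y^{k-1}}^2 .
\]
For the second term, sum by parts. We obtain
\begin{align}
\sum_k\theta_k\inner{\y-\y^k}{W\x^k}
&\le\frac{\norm\y^2}{2r}+\sum_{k=1}^N\Big[\theta_k\inner{\y^{k+1}-\y^k}{W\Delta_k}-\frac{\norm{\y^{k+1}-\y^k}^2}{2r}\Big]\nonumber\\
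&\le\frac{\norm\y^2}{2r}+\sum_k\frac{\eta_k}2\norm{\Delta_k}^2,\label{e:dual}
\end{align}
where the last step uses Young's inequality, \eqref{e:W} and $\eta_k=r\theta_k^2$. Add \eqref{e:primal} and \eqref{e:dual}, and maximize over $\norm\y\le4$:
\[
F(\hat\x)-f^*+4\norm{W\bar\x}\le\frac{\eta_1}2+\frac8r+\delta(24-\mathcal E).
\]
Finally, \eqref{e:W} gives $4\norm{W\bar\x}\ge2\dis(\bar\x)\ge2\dis(\hat\x)-12\delta$. \qed

\section{Complexity of DCPS: General Constraints}\label{app:complexity}
\subsection{Proof of Corollaries \ref{c:convex} and \ref{c:sc}}
Work in the rescaled units and set $\delta=\epsilon/72$.

For Corollary \ref{c:convex}, take $N=\lceil8/\epsilon\rceil$, $\theta_k=1/N$ and $r=4N$. Then $\eta_k=4/N$ is constant, and $\frac{\eta_1}2+\frac8r=\frac4N\le\frac\epsilon2$.

For Corollary \ref{c:sc}, take
\[
N=\Big\lceil\frac{12}{\sqrt{\mu\epsilon}}\Big\rceil,\qquad\theta_k=\frac{2k}{N(N+1)},\qquad r=\frac{\mu N(N+1)}8 .
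\]
Then $\eta_k=\frac{\mu k^2}{2N(N+1)}$, so $\eta_{k+1}-\eta_k\le\mu\theta_k$ because $2k+1\le4k$. Also
\[
\frac{\eta_1}2+\frac8r=\frac{\mu/4+64/\mu}{N(N+1)}\le\frac{65}{\mu N^2}\le\frac\epsilon2 .
\]

In both cases the right-hand side of \eqref{e:conv} is at most $\epsilon$. Since $\hat x_i\in\conv V_i\subseteq X_i$, the output is an $\epsilon$-solution. Assumption \ref{a:mult} gives $F(\hat\x)-f^*+2\dis(\hat\x)\ge0$, and so
\[
\frac1m\sum_ie^{Q_i/M}\le\frac\epsilon\delta=72 .
\]
Thus every $Q_i$ is at most $M\log(72m)$, and by Jensen's inequality their average is at most $M\log72$. Initialization adds two calls per agent. The run takes at most $2N\lceil\sqrt\chi\rceil$ rounds. Undoing the rescaling gives the stated bounds. \qed

\subsection{Arithmetic cost}\label{app:arith}
The dual update gives $\norm{\y^k}\le9r$. With the parameters above, it follows that $H$, $J$, $1/\kappa$, $\norm S$, $c$ and the number of inequalities defining $K$ are bounded by a polynomial in $d,m,N$ and $1/\epsilon$.

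A play is a convex program in $\cO(d^2)$ variables, with a constraint $\norm{Ua}\le b-\inner au$ for each inequality of $K$. Its feasible region has radius $\cO(\sqrt d)$. For $w$ in the appropriate family (a)--(c), the region contains the ball of radius $\delta/32$ about $(w,\frac\delta8I)$, on which $\Phi-\Phi^*$ is polynomially bounded. The ellipsoid method therefore reaches tolerance $\kappa$ in polynomially many real operations, counting logarithms and square roots as operations. Computing $\hat x_i$ is a least-squares problem over $\conv V_i$, in which the distance need only be minimized to accuracy $\delta$. The total arithmetic cost is thus polynomial in $d,m,N$ and $1/\epsilon$.

\section{Complexity for Smooth Objectives on a Common Set}\label{app:smooth}
\subsection{Proof of Corollary \ref{c:smooth}}
Rescale so that $D=G=1$, which replaces $L$ by $LD/G$. Let $A_0=0$. Define $a_k>0$, $A_k$ and $\Gamma_k$ by
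\[
A_k=A_{k-1}+a_k,\qquad\Gamma_k=1+\mu A_k,\qquad La_k^2=A_k\Gamma_{k-1}.
\]
Then $A_1=1/L$, $\sqrt{A_k}\ge\sqrt{A_{k-1}}+1/(2\sqrt L)$, and $A_k\ge(1+\sqrt{\mu/L})A_{k-1}$. So the first $N$ with $A_N\ge1/\epsilon$ obeys the stated bound.

The root of the tree runs CP with $h\equiv0$ and $\delta=\epsilon/72$. Queries to $h$ cost nothing. Starting from $x^0=\bar x^0=0$, it computes
\begin{align*}
p^k&=(A_{k-1}\bar x^{k-1}+a_kx^{k-1})/A_k,\\
\psi_k(x)&=a_k\Big(f(p^k)+\inner{\nabla f(p^k)}{x-p^k}+\frac\mu2\norm{x-p^k}^2\Big)+\frac{\Gamma_{k-1}}2\norm{x-x^{k-1}}^2,\\
x^k&=\mathrm{CP}(a_k/A_N,\ \psi_k/A_N),\qquad\bar x^k=(A_{k-1}\bar x^{k-1}+a_kx^k)/A_k .
\end{align*}
All these points lie in $3\Ball$. Each iteration needs one broadcast and one aggregation, hence $2T$ rounds.

Since $\bar x^k-p^k=\frac{a_k}{A_k}(x^k-x^{k-1})$, smoothness and convexity give
\[
A_kf(\bar x^k)\le A_{k-1}f(\bar x^{k-1})+\psi_k(x^k).
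\]
Strong convexity gives $\psi_k(x^*)\le a_kf^*+\frac{\Gamma_{k-1}}2\norm{x^*-x^{k-1}}^2$, and $\psi_k$ has Hessian $\Gamma_kI$. Sum over $k$ and apply \eqref{e:cp} at $x^*$. The distances telescope, leaving
\[
f(\bar x^N)-f^*\le\frac1{2A_N}+\delta\big(22-e^{Q/M}\big).
\]
The root broadcasts a point $\hat x\in\conv V$ within $6\delta$ of $\bar x^N$. Then
\[
0\le f(\hat x)-f^*\le\frac\epsilon2+\delta\big(28-e^{Q/M}\big).
\]
Hence $f(\hat x)-f^*\le\epsilon$ and $Q\le M\log64$. \qed

\end{document}
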